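# Classification of sparse binary vectors: the optimal dependence on the number of labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-label classification with $L$ labels, where false negatives are minimized under one of two constraints: at most $K$ labels are predicted, or the conditional expected number of false positives is almost surely at most $\beta$. The regression function of each label belongs to an arbitrary class $\mathcal G$, with no smoothness, convexity or margin condition. For the top-$K$ problem we determine the minimax excess risk up to logarithmic factors, for every $\mathcal G$ and every fixed marginal distribution. It is $K/L$ times a Bayes quantity that involves only one label. We then show that, for an unknown marginal, the sample size needed for a fixed small accuracy is infinite, nearly linear in $L$, or $O(\log L)$. For sparse label vectors the last regime becomes $O(1)$. No intermediate growth is possible, and a combinatorial condition on $\mathcal G$ decides which case occurs. Finally, we characterize the classes that allow almost sure control of false positives, and prove the corresponding trichotomy.

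## 1. Introduction

In tagging and recommendation, each object carries a few labels from a dictionary that may be larger than the training sample (Babbar and Schölkopf, 2017). The basic statistical question is when learning is possible in this regime, and how much the size $L$ of the dictionary costs.

Chzhen (2019) formulated the task as the minimization of false negatives under a constraint, and analyzed plug-in rules in two scenarios. For top-$K$ prediction, that work assumes a margin condition and an estimator with pointwise exponential concentration. Its excess risk bound is proportional to $K$, and it conjectures that $K/L$ is attainable. For almost sure control of false positives, it gives an impossibility example and a sufficient condition under which the plug-in rule, which meets the constraint only asymptotically, has small excess risk. Matching lower bounds and the optimal dependence on $L$ are left open.

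Other results on this dependence concern particular models or give sufficient conditions. Daniely et al. (2012) showed that the complexity of one-versus-all linear classifiers is essentially linear in the number of classes. Lei et al. (2019) obtained a logarithmic dependence under norm constraints that couple the classes. Wydmuch et al. (2018) bounded the precision@$K$ regret by the largest estimation error over the labels. The closest work is Busa-Fekete et al. (2022), which proves upper and lower bounds under sparsity and margin conditions in smooth nonparametric and in parametric models. Hanneke et al. (2026) study a related question, the learnability of a fixed class of set-valued hypotheses when one correct label must be returned.

We treat an arbitrary class $\mathcal G$ of regression functions and prove three results.

Theorem 3.2 reduces the top-$K$ problem to one label. The labels may depend on each other in any way, and a least favourable prior could correlate their regression functions in any way. Nevertheless, up to logarithms, the hardest problem is obtained by drawing $\lfloor L/K\rfloor$ functions independently from a single prior and repeating each of them $K$ times. This gives a formula for the minimax excess risk.

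Theorem 3.4 lists the possible growth rates in $L$ of the sample complexity. A growth like $\sqrt L$ or $\log^2L$ occurs for no class. Under sparsity, either the sample complexity is bounded in $L$, or the sample must be at least proportional to the dictionary.

Theorem 4.2 gives the same classification for the control of false positives, with the constraint satisfied exactly with high probability. In particular, it gives a necessary and sufficient condition for such control to be possible.

Our combinatorial conditions are one-sided, real-valued relatives of the star number of Hanneke and Yang (2015). A scale-sensitive star number was introduced for contextual bandits by Foster et al. (2021). For noiseless binary concepts, the links between one-sided error, intersection closure and stars are due to Natarajan (1987), Kivinen (1995) and Hanneke (2024). To our knowledge, neither the reduction to one label nor the classification of growth rates in $L$ was known.

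Section 2 fixes the setting. Sections 3 and 4 treat the two constraints, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Framework and notation

Write $[L]=\{1,\dots,L\}$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The sum of the $K$ largest coordinates of a vector $z$ is $\mathrm{top}_K(z)$, and $z^I$ is the restriction of $z$ to $I$.

Let $(X,Y)\sim P$ take values in $\mathcal X\times\{0,1\}^L$, where $\mathcal X$ is a measurable space with measurable singletons. Let $\mu$ be the law of $X$, and put $\eta^l(x)=P(Y^l=1\mid X=x)$. We fix a class $\mathcal G$ of measurable functions $\mathcal X\to[0,1]$ that contains the zero function, and assume throughout that
$$\eta^1,\dots,\eta^L\in\mathcal G .$$
The dependence between the labels given $X$ is arbitrary.

A classifier is a map $f:\mathcal X\to[0,1]^L$, where $f^l(x)$ is the probability of predicting label $l$. Its false negative risk is
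$$\mathcal R(f)=\frac1L\int\sum_{l=1}^L(1-f^l)\,\eta^l\,d\mu .$$
For an integer $K\ge1$ and a real $\beta\ge1$, the two constraint sets are
$$\mathcal F_K=\Big\{f:\ \sum_l f^l\le K\Big\},\qquad \mathcal F^{\rm fp}_\beta=\Big\{f:\ \sum_l f^l(1-\eta^l)\le\beta\quad\mu\text{-a.s.}\Big\}.$$
Each value of a classifier in $\mathcal F_K$ is a mixture of binary vectors with at most $K$ ones. In either set, the oracle $f^*$ maximizes $\langle f(x),\eta(x)\rangle$ under the constraint at each $x$. An estimator $\hat f$ is built from $N$ independent copies of $(X,Y)$.

**Assumption 2.1 (Sparsity).** For a given $S\le\infty$, we have $\sum_l\eta^l\le S$ almost surely.

This is the sparsity assumption of Chzhen (2019). It is void when $S=\infty$.

**Definition 2.2 (Sample complexity).** Let $N_K(\varepsilon,L,S)$ be the least $N$ for which some estimator has the following property. For every $P$ satisfying Assumption 2.1, whatever its marginal, with probability at least $1-\varepsilon$,
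$$\hat f\in\mathcal F_K\qquad\text{and}\qquad L\big(\mathcal R(\hat f)-\mathcal R(f^*)\big)\le\varepsilon .$$
Define $N^{\rm fp}_\beta(\varepsilon,L,S)$ in the same way with $\mathcal F_\beta^{\rm fp}$.

The factor $L$ converts the risk into missed labels per object. Without it, predicting nothing would be accurate for large $L$.

**Definition 2.3.** The class $\mathcal G$ *$\gamma$-shatters* $x_1,\dots,x_n$ if there are levels $t_i$ and functions $g_\sigma\in\mathcal G$, $\sigma\in\{0,1\}^n$, such that $g_\sigma(x_i)\ge t_i+\gamma$ when $\sigma_i=1$ and $g_\sigma(x_i)\le t_i$ when $\sigma_i=0$. We call $\mathcal G$ *Glivenko–Cantelli* if, for every $\gamma>0$, the $\gamma$-shattered sets have bounded size.

We use the following result of Alon et al. (1997); see Aiyer et al. (2026) for its sharp form. If $\mathcal G$ is Glivenko–Cantelli and $w>0$, then on any $n\ge2$ points $\mathcal G$ has a $w$-cover in the maximum norm of size at most $\exp(C\log^2n)$, where $C$ depends only on $\mathcal G$ and $w$.

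For Theorems 3.4 and 4.2 we adopt the usual convention that infima over $\mathcal G$ and selections from $\mathcal G$ are measurable. This is automatic if $\mathcal X$ or $\mathcal G$ is countable. Theorem 3.2 needs no such convention.

## 3. Control over sparsity

We first fix the marginal $\mu$, which the estimator may use. Define the minimax excess risk
$$\mathcal E_\mu(N,L,K,S)=\inf_{\hat f\in\mathcal F_K}\ \sup_P\ \big\{\mathbb E\,\mathcal R(\hat f)-\mathcal R(f^*)\big\}.$$
The supremum is over all $P$ with marginal $\mu$ and $\mathbb E\|Y\|_0\le S$. Thus sparsity is required here only on average.

Consider the following experiment with a single label. A function $G$ is drawn from a prior $\nu$ on $\mathcal G$. We then observe $N$ independent pairs with $X_i\sim\mu$ and $Y_i\sim\mathrm{Bernoulli}(G(X_i))$. Let $\bar G(x)$ be the posterior mean of $G(x)$. For a random variable $V\in[0,1]$, let
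$$e_m(V)=\int_0^1\big(1-\mathbb P(V\le y)^m\big)\,dy ,$$
the expected maximum of $m$ independent copies of $V$.

**Definition 3.1 (One-label gap).** For $m\ge2$ and $\lambda\le\infty$, put
$$\Delta_N(m,\lambda)=\sup_\nu\int\big[e_m(G(x))-e_m(\bar G(x))\big]\,\mu(dx),$$
where $\nu$ ranges over the finitely supported priors with $m\,\mathbb E\int G\,d\mu\le\lambda$.

The gap measures how much of the upper tail of $G(x)$, at probability level about $1/m$, the posterior mean fails to recover.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ and $\mu$ be arbitrary, and let $N\ge1$, $L\ge2K$, $K\le S\le\infty$ and $0<\varepsilon\le1/2$. Put*
$$m=\lfloor L/K\rfloor,\qquad T=\big\lceil C\log^2(2m)\log(1/\varepsilon)\big\rceil,\qquad\Delta=\Delta_N(m,S/K).$$
*Then*
$$\mathcal E_\mu(TN,L,K,S)\le\frac KL\,(T\Delta+\varepsilon),$$
$$\mathcal E_\mu\big(N,L,K,\,2S+K\log(1/\varepsilon)\big)\ge\frac KL\,(\Delta-\varepsilon).$$
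*In particular, $\mathcal E_\mu(N,L,K,\infty)\ge\frac KL\Delta_N(m,\infty)$.*

Take $\varepsilon$ to be a negative power of $N$. The two bounds then agree up to $\varepsilon$ and logarithmic factors in the risk, the sample size and the sparsity. These factors do not depend on $\mathcal G$ or $\mu$. To this precision, the minimax precision@$K$ regret $(L/K)\,\mathcal E_\mu$ depends on $K,L,S$ only through $L/K$ and $S/K$. In every model, selecting $K$ labels out of $L$ is as hard as selecting one out of $L/K$.

The difficulty is the upper bound. We take an arbitrary prior on the whole problem and reveal the sample in $T$ batches. After each batch, the posterior law of a randomly chosen label is a prior $\nu$ for the one-label experiment. A martingale inequality, Lemma A.1, shows that the remaining uncertainty about the best label contracts geometrically until it is comparable to the gap of one of these priors.

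Conditioning on extra observations in order to remove correlations is familiar from Montanari (2008) and Raghavendra and Tan (2012). The comparison of a joint law with the product of its marginals is in the spirit of Agrawal et al. (2012). Here the geometric contraction is essential, since it keeps $T$ logarithmic in $1/\varepsilon$.

We now let the marginal be arbitrary and unknown, and ask how the difficulty can grow with $L$.

**Definition 3.3 (Stars).** A *$\gamma$-star* of size $n$ consists of points $x_1,\dots,x_n$ and functions $g_1,\dots,g_n\in\mathcal G$ with
$$g_i(x_i)\ge g_j(x_i)+\gamma\qquad\text{for all }j\ne i .$$
It is *sparse* if also $\sum_jg_j(x_i)\le2$ for all $i$. The class *has stars*, or *has sparse stars*, if for some $\gamma>0$ it has such configurations of every size.

**Theorem 3.4.** *Fix $\mathcal G$, $K$ and $S\in[2K,\infty]$. The following holds for every sufficiently small $\varepsilon>0$ and all large $L$, with constants $c,C>0$ that do not depend on $L$.*

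1. *If $\mathcal G$ is not Glivenko–Cantelli, then $N_K(\varepsilon,L,S)=\infty$.*
2. *Let $\mathcal G$ be Glivenko–Cantelli and $S=\infty$. If $\mathcal G$ has stars, then $cL\le N_K\le CL\log^2L$. Otherwise $N_K\le C\log L$. Moreover, $N_K\ge c\log L$ whenever $0<g(x)<g'(x)$ for some $g,g'\in\mathcal G$ and some $x$.*
3. *Let $\mathcal G$ be Glivenko–Cantelli and $S<\infty$. If $\mathcal G$ has sparse stars, then $cL\le N_K\le CL\log^2L$. Otherwise $N_K\le C$.*

Thus, for fixed $K$ and $S<\infty$, a distribution-free excess risk bound $(K/L)\,r_N$, with $r_N\to0$ independent of $L$, exists exactly when $\mathcal G$ is Glivenko–Cantelli and has no sparse stars.

The upper bounds are attained by plug-in rules restricted to a list of labels. In the logarithmic regime, a list of bounded size is nearly optimal and can be selected by validation. In the bounded regime it suffices to keep the labels that occur in a pilot sample.

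## 4. Control over false positives

The set $\mathcal F^{\rm fp}_\beta$ depends on the unknown distribution. The estimator must therefore guard against a drop of the regression function at points it has not seen.

**Definition 4.1 (Notches).** A *$\gamma$-notch* of size $n$ consists of points $x_1,\dots,x_n$ and functions $g_0,\dots,g_n\in\mathcal G$ such that, for all distinct $i,j\in[n]$,
$$g_i(x_i)\le g_0(x_i)-\gamma,\qquad|g_i(x_j)-g_0(x_j)|\le1/n .$$
The class *has notches* if for some $\gamma>0$ it has $\gamma$-notches of every size $n\ge2$.

**Theorem 4.2.** *Fix $\mathcal G$ and $\beta\ge1$.*

1. *If $\mathcal G$ has notches, there are $L_0$ and $\varepsilon_0>0$ such that $N^{\rm fp}_\beta(\varepsilon,L,S)=\infty$ for all $L,S\ge L_0$ and $\varepsilon\le\varepsilon_0$.*
2. *If $\mathcal G$ has no notches, then $N_\beta^{\rm fp}$ is always finite. Fix $S\in[2,\infty)$ and a sufficiently small $\varepsilon$. If $\mathcal G$ has sparse stars, then $cL\le N^{\rm fp}_\beta\le CL\log^2L$ for all large $L$. Otherwise $N_\beta^{\rm fp}\le C$. The constants $c,C>0$ do not depend on $L$.*

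The estimator plugs simultaneous lower confidence bounds $\underline\eta^l\le\eta^l$ into the oracle:
$$\hat f(x)\in\arg\max\Big\{\langle f,\underline\eta(x)\rangle:\ f\in[0,1]^L,\ \sum_lf^l\big(1-\underline\eta^l(x)\big)\le\beta\Big\}.\tag{1}$$
It ranks the labels by $\underline\eta^l(x)$ and randomizes only the last one that it includes.

**Remark 4.3.** The impossibility example of Chzhen (2019) uses constant regression functions and binary-valued classifiers. Constant functions have no notches, so that obstruction disappears once one label may be randomized. By Theorem 4.2, notches are the only obstruction that remains.

The two constraints lead to different classifications. The table gives the growth in $L$ for four Glivenko–Cantelli classes on $[0,1]$. An entry $L$ is understood up to a factor $\log^2L$, and a finite $S$ is taken large enough.

| Class $\mathcal G$ | top-$K$, $S=\infty$ | top-$K$, $S<\infty$ | false positives, $S<\infty$ |
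|---|---|---|---|
| nondecreasing functions | $\log L$ | $1$ | $1$ |
| unimodal functions | $L$ | $L$ | $L$ |
| $0$, $1$ and all $1-\mathbf 1_{\{a\}}$ | $O(\log L)$ | $1$ | $\infty$ |
| total variation at most $2$ | $L$ | $L$ | $\infty$ |

To check the entries, order the points increasingly. In a star of nondecreasing functions, $g_{i+1}(x_{i+1})\ge g_i(x_i)+\gamma$, which bounds its size. In a notch of unimodal functions, $g_0(x_i)\ge\min\{g_0(x_{i-1}),g_0(x_{i+1})\}+\gamma-1/n$ for $1<i<n$. This bounds $n$, because $g_0$ has total variation at most $2$. Indicators of disjoint intervals form sparse stars. The third class has notches but no star of size three, and the fourth class contains the other three.

The first row is not covered by pointwise concentration assumptions, since a monotone function cannot be estimated at points close to an unknown jump.

Sparsity can also remove a linear cost entirely. Consider the functions $h\,(1+\mathbf 1_J)/2$, where $h:[0,1]\to[0,1]$ is $1$-Lipschitz and $J$ is an interval. Taking $h=1$ gives stars. There are no large sparse stars, because $g_i(x_i)\ge\gamma$ forces $g_i\ge\gamma/4$ within distance $\gamma/2$ of $x_i$.

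## 5. Discussions and conclusions

Theorem 3.2 shows that the factor $K/L$ anticipated by Chzhen (2019) is present in every model, and identifies what multiplies it. Theorems 3.4 and 4.2 show that sparsity of the label vector does not by itself permit learning with $L\gg N$. The deciding property is whether the model allows arbitrarily many labels, each of which is clearly the best at a point of its own.

The results have three limitations. Theorem 3.2 uses a known marginal, and we do not know whether its logarithmic losses are necessary. The constants in Theorems 3.4 and 4.2 depend on $\mathcal G$ and $\varepsilon$, and may be very large for high-dimensional models. The linear regime is determined only up to a factor $\log^2L$.

The upper bound in Theorem 3.2 comes from a minimax argument. It would be useful to attain it by an efficient procedure, and to find a comparable formula for the control of false positives.

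## References

Agrawal, S., Ding, Y., Saberi, A., Ye, Y., 2012. Price of correlations in stochastic optimization. *Oper. Res.* 60.

Aiyer, S., Mansour, Y., Moran, S., Shao, H., Waknine, T., 2026. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684.

Alon, N., Ben-David, S., Cesa-Bianchi, N., Haussler, D., 1997. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44.

Babbar, R., Schölkopf, B., 2017. DiSMEC: distributed sparse machines for extreme multi-label classification. *WSDM*.

Busa-Fekete, R., Choi, H., Dembczyński, K., Gentile, C., Reeve, H., Szörényi, B., 2022. Regret bounds for multilabel classification in sparse label regimes. *NeurIPS*.

Chzhen, E., 2019. Classification of sparse binary vectors. arXiv:1903.11867.

Daniely, A., Sabato, S., Shalev-Shwartz, S., 2012. Multiclass learning approaches: a theoretical comparison with implications. *NeurIPS*.

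Fan, K., 1953. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39.

Foster, D., Rakhlin, A., Simchi-Levi, D., Xu, Y., 2021. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. *COLT*.

Hanneke, S., 2024. The star number and eluder dimension: elementary observations about the dimensions of disagreement. *COLT*.

Hanneke, S., Mansouri, F., Pour, A.F., Shaeiri, A., Wang, K., 2026. PAC learning with multiple correct answers. arXiv:2611.05133.

Hanneke, S., Yang, L., 2015. Minimax analysis of active learning. *J. Mach. Learn. Res.* 16.

Kivinen, J., 1995. Learning reliably and with one-sided error. *Math. Systems Theory* 28.

Lai, T.L., Robbins, H., 1976. Maximally dependent random variables. *Proc. Natl. Acad. Sci. USA* 73.

Lei, Y., Dogan, Ü., Zhou, D.-X., Kloft, M., 2019. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Inform. Theory* 65.

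Montanari, A., 2008. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

Natarajan, B.K., 1987. On learning Boolean functions. *STOC*.

Raghavendra, P., Tan, N., 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. *J. Banking Finance* 26.

Wydmuch, M., Jasinska, K., Kuznetsov, M., Busa-Fekete, R., Dembczyński, K., 2018. A no-regret generalization of hierarchical softmax to extreme multi-label classification. *NeurIPS*.

Yatracos, Y., 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## Appendix

### Technical lemmas

Let $m\ge2$, let $Z$ be a random vector in $[0,1]^m$, and let $(\mathcal H_t)_{t\ge0}$ be a filtration. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal H_t$. Put
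$$Z^*=\max_lZ^l,\qquad M_t=\mathbb E_tZ,\qquad v_t=\max_lM_t^l,$$
$$A_t(s)=\sum_l\mathbb E_t(Z^l-s)_+,\qquad B_t(s)=\sum_l\mathbb E_t(M_{t+1}^l-s)_+ .$$
For $p\in[0,m]$ define
$$a_t(p)=\min_s\{ps+A_t(s)\},\qquad b_t(p)=\min_s\{ps+B_t(s)\}.$$

Let $J$ be uniform on $[m]$ and independent of everything else. Let $Q$ be the nonincreasing quantile function of $Z^J$ given $\mathcal H_t$. The standard formula for tail averages (Rockafellar and Uryasev, 2002) gives
$$a_t(p)=m\int_0^{p/m}Q(u)\,du,\qquad A_t(s)=\max_{0\le p\le m}\{a_t(p)-ps\}.\tag{2}$$
The same holds for $b_t$, with $M_{t+1}^J$ in place of $Z^J$. In particular $a_t$ is concave and $a_t(0)=0$. Jensen's inequality gives $a_t\ge b_t$. Set
$$\delta_t=\sup_{1/2\le p\le m}\ \frac1{p^2}\int_0^p(a_t-b_t)(q)\,dq,\qquad\ell=\log(2m).$$

**Lemma A.1 (Contraction).** *For $0<\varepsilon\le1/2$ there is an integer $T\le C\ell^2\log(1/\varepsilon)$, depending only on $m$ and $\varepsilon$, such that*
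$$\mathbb E(Z^*-v_T)_+\le\varepsilon+C\ell\log(1/\varepsilon)\,\max_{t<T}\mathbb E\delta_t .$$
*The constant $C$ is absolute.*

*Proof.* **Step 1: a supermartingale.** We use a variant of the Lai–Robbins (1976) bound on a maximum. Let
$$u_t=2a_t(1/2)=\min_s\{s+2A_t(s)\},\qquad\Gamma_t=u_t-v_t .$$
Each $A_t(s)$ is a martingale, so $u_t$ is a supermartingale. Since $v_t$ is a submartingale, $\Gamma_t$ is a supermartingale. For every $s$,
$$A_t(s)\ge\mathbb E_t(Z^*-s)_+\ge(v_t-s)_+ .\tag{3}$$
Hence $\mathbb E_t(Z^*-v_t)_+\le A_t(s)+(s-v_t)_+\le s+2A_t(s)-v_t$. Together with $u_t\le1$, this gives
$$0\le\mathbb E_t(Z^*-v_t)_+\le\Gamma_t\le1 .\tag{4}$$

In Steps 2–5 we find absolute constants $C_1$ and $\rho<1$, and an integer $n\le C\ell^2$, such that
$$\mathbb E_0\sqrt{\Gamma_n}\le\rho\sqrt{\Gamma_0}\quad\text{on the event }\{\Gamma_0>C_1\ell\,\bar\delta\},\qquad\bar\delta=\frac1n\sum_{t<n}\mathbb E_0\delta_t .\tag{5}$$
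In these steps we condition on $\mathcal H_0$ and write $\gamma=\Gamma_0>0$.

**Step 2: confinement.** Let $s_0$ attain the minimum defining $u_0$, so that $s_0-v_0+2A_0(s_0)=\gamma$. By (3), $s_0\le v_0+\gamma$ and $A_0(s_0)\le\gamma$.

Choose $l_0$ with $M_0^{l_0}=v_0$. By (4),
$$\mathbb E_0(v_0-Z^{l_0})_+=\mathbb E_0(Z^{l_0}-v_0)_+\le\gamma .$$
Also $v_0-v_t\le\mathbb E_t(v_0-Z^{l_0})_+$. Call a time $t$ *confined* if
$$A_t(s_0)\le8\gamma\qquad\text{and}\qquad v_t\ge v_0-8\gamma .$$
The maximal inequality for nonnegative martingales, applied twice, shows that all times are confined with probability at least $3/4$.

At a confined time, (3) gives $v_t\le v_0+9\gamma$. Since $A_t$ is nonincreasing and $m$-Lipschitz, we also have
$$A_t(s)\le8\gamma+9m\gamma\le13m\gamma\qquad\text{for }s\ge v_0-8\gamma .\tag{6}$$

**Step 3: a level at which information is gained.** Put
$$k=\lceil\log_2(104m)\rceil,\qquad h=\frac{\gamma}{8(k+1)},\qquad\Sigma=h\mathbb Z\cap[v_0-8\gamma,\,v_0+10\gamma].$$
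Then $|\Sigma|\le C\ell$. Call $t$ *active* if it is confined, $\Gamma_t>\gamma/2$ and $\delta_t\le h/2$. We claim that at an active time there is $s\in\Sigma$ with
$$s\ge v_t+\gamma/8,\qquad A_t(s)\ge\gamma/8,\qquad B_t(s)\ge2\kappa A_t(s),\tag{7}$$
where $\kappa=1/1250$.

The interval $[v_t+\gamma/8,v_t+\gamma/4]$ contains $k+1$ consecutive points of $\Sigma$. At each of them, (6) holds and $A_t(s)\ge(u_t-s)/2\ge\gamma/8$. Since $2^k\ge104m$, one of these points satisfies $A_t(s+h)\ge A_t(s)/2$. Fix this $s$.

The function $\Phi(q)=a_t(q)-qs$ is concave and vanishes at $0$. For every $q\in[0,m]$,
$$B_t(s)\ge b_t(q)-qs=\Phi(q)-(a_t-b_t)(q).$$
Averaging over $q\in[0,p]$ gives
$$B_t(s)\ge\tfrac12\Phi(p)-p\,\delta_t\qquad\text{for }1/2\le p\le m .\tag{8}$$
By (2), there is $p^*\in[0,m]$ with $\Phi(p^*)=A_t(s+h)+p^*h$.

If $p^*\ge1/2$, then (8) gives $B_t(s)\ge A_t(s+h)/2\ge A_t(s)/4$.

If $p^*<1/2$, use $a_t(p^*)\le p^*s_0+A_t(s_0)$ to get
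$$A_t(s)\le2A_t(s+h)\le2p^*(s_0-s)_++2A_t(s_0)\le25\gamma .$$
Moreover $\Phi(1/2)=(u_t-s)/2\ge\gamma/8$ and $\delta_t\le\gamma/32$. So (8) with $p=1/2$ gives $B_t(s)\ge3\gamma/64\ge A_t(s)/625$. This proves (7) in both cases.

**Step 4: there are few active times.** At an active time, take $s$ from (7). Put $U=\{v_{t+1}>s\}$ and $R=A_{t+1}(s)/A_t(s)$. By Jensen's inequality,
$$\sum_l(M_{t+1}^l-s)_+\le A_{t+1}(s)\mathbf 1_U .$$
Hence $\mathbb E_t[R\mathbf 1_U]\ge2\kappa$, and therefore
$$\mathbb P_t(U)\ge\kappa\qquad\text{or}\qquad\mathbb E_t|R-1|\ge\kappa .\tag{9}$$
With $\chi(y)=\log(1+e^y)$, define
$$\Psi_t=\sum_{s'\in\Sigma}\log\Big(1+\frac{A_t(s')}\gamma\Big)-\chi\Big(\frac{v_t-v_0}\gamma\Big).$$
Each logarithm is a supermartingale. So is the last term with its sign, because $\chi$ is convex and increasing.

There is an absolute $c>0$ such that, for $y\in[-8,9]$ and all $y'$,
$$\chi(y')\ge\chi(y)+\chi'(y)(y'-y)+c\,\mathbf 1\{y'\ge y+1/8\}.$$
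In the first case of (9), the last term of $\Psi$ thus decreases by at least $c\kappa$ in conditional mean.

In the second case, let $R'=(\gamma+A_{t+1}(s))/(\gamma+A_t(s))$. Then $\mathbb E_tR'=1$ and $\mathbb E_t|R'-1|\ge\kappa/9$. Pinsker's inequality gives $\mathbb E_t\log R'\le-\kappa^2/162$.

So $\Psi$ decreases in conditional mean by an absolute constant at every active time. By (6), $\Psi_0\le C\ell^2$. By (4) and $v_n\le\mathbb E_nZ^*$,
$$\mathbb E_0\Psi_n\ge-\log2-\mathbb E_0(v_n-v_0)_+/\gamma\ge-2\qquad\text{for all }n .$$
The expected number of active times is therefore at most $C_2\ell^2$, with $C_2$ absolute.

**Step 5: proof of (5).** Take $n=\lceil16C_2\ell^2\rceil$, and take $C_1$ so that $C_1\ell\ge256(k+1)$. We apply Markov's inequality twice.

- At least half of the times $t<n$ are active with probability at most $1/8$.
- At least half of them have $\delta_t>h/2$ with probability at most $4\bar\delta/h\le1/8$.

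By Step 2, with probability at least $1/2$ some $t<n$ is confined, is not active, and has $\delta_t\le h/2$. Such a time satisfies $\Gamma_t\le\gamma/2$.

Let $\tau=n\wedge\min\{t:\Gamma_t\le\gamma/2\}$. Then $\mathbb E_0\Gamma_\tau\le\gamma$. Since $\sqrt{\Gamma_t}$ is a supermartingale and $2\sqrt y=1+y-(1-\sqrt y)^2$,
$$\mathbb E_0\sqrt{\Gamma_n/\gamma}\le\mathbb E_0\sqrt{\Gamma_\tau/\gamma}\le1-\tfrac14\big(1-2^{-1/2}\big)^2=:\rho .$$

**Step 6: iteration.** Apply (5) to the blocks starting at times $0,n,2n,\dots$, and let $\bar\delta_j$ be the corresponding conditional averages. Let $j^*$ be the first $j$ with $\Gamma_{jn}\le C_1\ell\bar\delta_j$. By induction,
$$\mathbb E\big[\sqrt{\Gamma_{dn}}\,\mathbf 1\{j^*\ge d\}\big]\le\rho^d .$$
For $j<d$, the supermartingale property gives $\mathbb E[\Gamma_{dn}\mathbf 1\{j^*=j\}]\le C_1\ell\,\mathbb E\bar\delta_j$. Since $\Gamma\le\sqrt\Gamma$, we obtain
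$$\mathbb E\Gamma_{dn}\le\rho^d+C_1\ell d\,\max_{t<dn}\mathbb E\delta_t .$$
Take the least $d$ with $\rho^d\le\varepsilon$, put $T=dn$, and use (4). ∎

**Lemma A.2 (Random sublists).** *Let $m=\lfloor L/K\rfloor\ge2$, and let $I_1,\dots,I_m$ be independent and uniform on $[L]$. For all $z,w\in[0,1]^L$,*
$$\mathrm{top}_K(z)-\mathrm{top}_K(w)\le2eK\ \mathbb E\big(\max_jz^{I_j}-\max_jw^{I_j}\big)_+ .$$

*Proof.* For $y\in[0,1]$ let $a=K\wedge\#\{l:z^l>y\}$ and $b=K\wedge\#\{l:w^l>y\}$. The left side equals $\int_0^1(a-b)\,dy$. If $a>b$, then exactly $b$ coordinates of $w$ exceed $y$, and
$$\mathbb P\big(\max_jw^{I_j}\le y<\max_jz^{I_j}\big)\ge\Big(1-\frac bL\Big)^m-\Big(1-\frac aL\Big)^m\ge\frac{m(a-b)}L\Big(1-\frac1m\Big)^{m-1}\ge\frac{a-b}{2eK}.$$
Integrate over $y$. ∎

The next lemma uses pairwise comparisons in the manner of Yatracos (1985).

**Lemma A.3 (Confidence sets).** *Let $\mathcal G$ be Glivenko–Cantelli, $\gamma>0$ and $0<\zeta\le1/2$. From $N\ge2$ observations of one label with regression function $g\in\mathcal G$, one can construct $V\subset\mathcal G$, without knowing $\mu$, with the following property. With probability at least $1-\zeta$, we have $g\in V$ and*
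$$\mu(|g'-g|>\gamma)\le r:=C\,\frac{\log^2N+\log(1/\zeta)}N\qquad\text{for all }g'\in V .$$
*The constant $C$ depends only on $\mathcal G$ and $\gamma$.*

*Proof.* Put $w=\gamma/8$, and let $k$ be a positive integer. Take a smallest $w$-cover $\mathcal C$ of $\mathcal G$ on $X_1,\dots,X_N$. Let $\mathcal A$ consist of those sets $\{i:c(X_i)>c'(X_i)+4w\}$, with $c,c'\in\mathcal C$, that have at least $k$ elements. Define
$$V=\Big\{g'\in\mathcal G:\ \Big|\sum_{i\in A}\big(Y_i-g'(X_i)\big)\Big|\le w|A|\ \text{ for all }A\in\mathcal A\Big\}.$$
By Hoeffding's inequality given the design, $g\notin V$ with probability at most $2|\mathcal C|^2e^{-2kw^2}$.

Suppose $g,g'\in V$, with approximants $c,c'\in\mathcal C$. On $\{c>c'+4w\}$ we have $g-g'>2w$, so this set is not in $\mathcal A$. By symmetry, $|g-g'|>6w$ at no more than $2k$ design points.

Now suppose that some $g'$ has this last property, but $\mu(|g'-g|>8w)>64k/N$. Draw an independent second design of size $N$. By Chebyshev's inequality, with probability at least $1/2$ it contains at least $32k$ points where $|g'-g|>8w$. Then some element $c$ of a $w$-cover on all $2N$ points satisfies $|c-g|>7w$ on at most $2k$ points of the first design and on at least $32k$ points of the second.

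Swap the $i$-th points of the two designs independently with probability $1/2$. For a fixed $c$, the event just described requires at least $30k$ pairs containing exactly one such point, and at most $2k$ of these pairs may place it in the first design. By Hoeffding's inequality this has probability at most $e^{-k}$.

By the covering bound of Section 2, the total failure probability is at most $\zeta$ when $k$ is a large enough multiple of $\log^2N+\log(1/\zeta)$. ∎

The following sampling argument is of the kind used to bound disagreement coefficients by star numbers (Hanneke and Yang, 2015; Foster et al., 2021).

**Lemma A.4 (Isolation).** *To each $x$ in a set $E$, attach a set $H_x$ with $\mu(H_x)\le r$, where $r>0$. Suppose there are no $x_1,\dots,x_n\in E$ with $x_j\notin H_{x_i}$ for all $i\ne j$. Then $\mu(E)\le4nr$.*

*Proof.* Draw $q=\lceil1/(2r)\rceil$ independent points from $\mu$. Call $i$ isolated if $X_i\in E$ and no other $X_j$ lies in $H_{X_i}$. Each $i$ is isolated with probability at least $\mu(E)(1-(q-1)r)\ge\mu(E)/2$. Fewer than $n$ indices are isolated, so $q\mu(E)/2\le n$. ∎

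**Lemma A.5 (Short lists).** *Suppose $\mathcal G$ has no stars, and let $\gamma>0$. There is $q$, independent of $L\ge K$ and $P$, such that some $I\subset[L]$ with $K\le|I|\le q$ satisfies*
$$\int\big[\mathrm{top}_K(\eta)-\mathrm{top}_K(\eta^I)\big]\,d\mu\le2K\gamma .$$

*Proof.* Let $\mathfrak s$ be the largest size of a $\gamma$-star, and let $n=\lceil2K\mathfrak s/\gamma\rceil$. Draw $X_0,\dots,X_n$ independently from $\mu$. Let $I_i$ be the union, over $j\ne i$, of the sets of the $K$ best labels at $X_j$, with ties broken by index. Call $i$ bad if
$$\mathrm{top}_K(\eta(X_i))>\mathrm{top}_K(\eta^{I_i}(X_i))+K\gamma .$$
If $i$ is bad, then for some $k\le K$ the $k$-th largest coordinate of $\eta(X_i)$ exceeds that of $\eta^{I_i}(X_i)$ by more than $\gamma$. So one of the $k$ best labels at $X_i$, say $l_i$, lies outside $I_i$. Moreover, at most $K-1$ labels $l\in I_i$ satisfy $\eta^l(X_i)>\eta^{l_i}(X_i)-\gamma$.

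For bad $j\ne i$ we have $l_j\in I_i$, so the labels $l_i$ are distinct. Draw an arc $i\to j$ between bad indices when $\eta^{l_j}(X_i)>\eta^{l_i}(X_i)-\gamma$. All out-degrees are at most $K-1$. Hence every subgraph has a vertex of degree at most $2K-2$, and the graph can be properly coloured with $2K-1$ colours. Each colour class gives a $\gamma$-star, so at most $2K\mathfrak s$ indices are bad.

By exchangeability, $0$ is bad with probability at most $\gamma$. Some realization of $I_0$ therefore has the required property, with $q=Kn$. ∎

**Lemma A.6 (Screening).** *Suppose $\mathcal G$ has no sparse stars and Assumption 2.1 holds with $S<\infty$. Let $\gamma,\zeta>0$. There are $N_1,L_1$, independent of $L$ and $P$, with the following property. With probability at least $1-\zeta$, the set $\hat I$ of labels that occur in a sample of size $N_1$ satisfies*
$$|\hat I|\le L_1\qquad\text{and}\qquad\mu\big(\eta^l>\gamma\text{ for some }l\notin\hat I\big)\le\gamma .$$

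*Proof.* Consider a $(\gamma/2)$-star of size $M$ with $\sum_jg_j(x_i)\le S$ for all $i$. For a random substar of size $k$, the expectation of $\sum_{i\ne j}g_j(x_i)$ is at most $k^2S/(M-1)$. If $M\ge k^2S+1$, some substar of size $k$ is therefore sparse. Hence there is $n$ such that $M<n$ for all such stars.

Put $\pi_l=\int\eta^ld\mu$ and $\kappa=\gamma^2/(8n)$. Let $E$ be the set of $x$ such that $\sum_l\eta^l(x)\le S$ and some label $l_x$ has $\pi_{l_x}\le\kappa$ and $\eta^{l_x}(x)>\gamma$. The set $H_x=\{\eta^{l_x}>\gamma/2\}$ contains $x$ and has measure at most $2\kappa/\gamma$. Any $n$ points as in Lemma A.4 would have distinct labels and would form a star of the kind just excluded. So $\mu(E)\le\gamma$.

At most $S/\kappa$ labels have $\pi_l>\kappa$. They all belong to $\hat I$, except with probability $(S/\kappa)e^{-\kappa N_1}$, which is at most $\zeta/2$ for large $N_1$. Finally $\mathbb E|\hat I|\le SN_1$, so we may take $L_1=2SN_1/\zeta$. ∎

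**Lemma A.7 (A missed label).** *Let $L\ge2$, and suppose $\eta^l(x)\ge\eta^j(x)+\gamma$ for all $j\ne l$. Let $f\in[0,1]^L$ satisfy one of the two constraints at $x$, with $f^l\le1/2$. Then $\langle f,\eta(x)\rangle$ is at least $\gamma/2$ below its maximum under that constraint.*

*Proof.* Add $1/2$ to $f^l$. Remove total mass $1/2$ from the other coordinates, or all their mass if they have less. The objective increases by at least $\gamma/2$. If mass $1/2$ was removed, neither the total mass nor the false positive cost has increased. Otherwise only label $l$ remains, which is allowed because $K,\beta\ge1$. ∎

### Proof of Theorem 3.2

Put $\lambda=S/K\ge1$.

**Lower bound.** Let $\nu$ be a prior as in Definition 3.1, and draw $G_1,\dots,G_m$ independently from it. Given these functions and $X$, generate $m$ independent labels with means $G_j(X)$. Repeat each label $K$ times, and set the remaining $L-Km$ labels to zero.

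At $x$ the oracle collects $K\max_jG_j(x)$, whose mean is $Ke_m(G(x))$. Given the data, an estimator collects at most $K\max_j\bar G_j(x)$ on average, where $\bar G_j$ is the posterior mean computed from the $j$-th label alone. Given the design, the $\bar G_j(x)$ are independent with a common distribution function $F$. By Jensen's inequality,
$$\mathbb E\max_j\bar G_j(x)=\int_0^1\big(1-\mathbb E[F(y)^m]\big)\,dy\le e_m(\bar G(x)).$$
The Bayes excess risk is thus at least $K/L$ times the integral in Definition 3.1. This settles the case $S=\infty$.

For finite $S$, let $\Lambda=\sum_j\int G_j\,d\mu$. Its summands are independent and lie in $[0,1]$, so $\mathbb Ee^{\Lambda}\le e^{(e-1)\lambda}\le e^{2\lambda}$. Hence the mean number $K\Lambda$ of positive labels exceeds $2S+K\log(1/\varepsilon)$ with prior probability at most $\varepsilon$. The excess risk never exceeds $K/L$, so discarding this event costs at most $\varepsilon K/L$.

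**Upper bound.** Let $T$ be given by Lemma A.1 at accuracy $\varepsilon/(2e)$. Since $\mu$ is fixed, the estimators based on $TN$ observations form a convex, weak\* compact subset of an $L^\infty$ space. The underlying measure is $\mu^{\otimes(TN+1)}$ times counting measure on the observed label vectors. For each $P$, the excess risk is affine and weak\* continuous on this set. By the minimax theorem (Fan, 1953), it suffices to bound the Bayes excess risk of an arbitrary finitely supported prior on $P$.

Draw $P$ from this prior, and split the sample into $T$ batches of size $N$. Independently, draw a test point $X\sim\mu$ and indices $I_1,\dots,I_m$ as in Lemma A.2. Let $\mathcal H_t$ be generated by $X$, these indices and the first $t$ batches. Put $Z^j=\eta^{I_j}(X)$.

The Bayes rule selects the $K$ largest coordinates of the posterior mean $\bar\eta(X)$. By Lemmas A.2 and A.1, its excess risk is
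$$\frac1L\,\mathbb E\big[\mathrm{top}_K(\eta(X))-\mathrm{top}_K(\bar\eta(X))\big]\le\frac{2eK}L\,\mathbb E(Z^*-v_T)_+\le\frac KL\Big(\varepsilon+C\ell\log(1/\varepsilon)\max_{t<T}\mathbb E\delta_t\Big).$$
The minimax risk is nonincreasing in the sample size, so it remains to prove
$$\mathbb E\delta_t\le C\ell\,\Delta_N(m,\lambda).\tag{10}$$

Condition on $\mathcal H_t$. With $J$ uniform on $[m]$, let $V=Z^J$ and $W=M_{t+1}^J$. Let $D(u)=\int_0^u(Q_V-Q_W)$, where $Q_V,Q_W$ are their nonincreasing quantile functions. By (2), $(a_t-b_t)(p)=mD(p/m)$. Thus $D\ge0$. Also $D(0)=D(1)=0$, because $V$ and $W$ have the same mean.

Let $\xi$ be an independent Bernoulli variable with mean $\theta\in(0,1]$. Integration by parts gives
$$\begin{aligned}d(\theta):=e_m(\xi V)-e_m(\xi W)&=\int_0^1D'(u)\,m\theta(1-\theta u)^{m-1}du\\&=m(m-1)\theta^2\int_0^1D(u)(1-\theta u)^{m-2}du .\end{aligned}\tag{11}$$

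We next compare $d(\theta)$ with the one-label gap. The conditional law of the function $G=\xi\eta^{I_J}$ is a finitely supported prior on $\mathcal G$, and it does not depend on $X$. The pairs $(X_i,\xi Y_i^{I_J})$ in batch $t+1$ form the one-label experiment for this prior. We have $G(X)=\xi V$ and
$$\xi W=\mathbb E[G(X)\mid\mathcal H_{t+1},J,\xi].$$
So the one-label posterior mean $\bar G(X)$ is a conditional expectation of $\xi W$. Jensen's inequality, applied to $m$ independent copies, gives $e_m(\bar G(X))\le e_m(\xi W)$.

Define
$$\hat\lambda=\sum_j\mathbb E_t\int\eta^{I_j}d\mu,\qquad\omega=1\wedge(\lambda/\hat\lambda).$$
Neither depends on $X$. If $\theta\le\omega$, then $m\,\mathbb E_t\int G\,d\mu=\theta\hat\lambda\le\lambda$, so the prior is allowed in Definition 3.1. Integrating over the test point, we obtain
$$\int d(\theta)\,d\mu\le\Delta_N(m,\lambda)\qquad\text{for }0<\theta\le\omega .\tag{12}$$

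Take $\theta=\omega/r$, where $r$ runs through the powers of two in $[1,2m]$. For $u\le r/m$ we have $(1-\theta u)^{m-2}\ge1/e$. So (11) yields
$$d(\omega/r)\ge\frac{\omega^2}{2er^2}\int_0^{r\wedge m}(a_t-b_t)(q)\,dq .$$
For each $p\in[1/2,m]$, one of these $r$ lies in $[p,2p]$. Therefore $\delta_t\le8e\,\omega^{-2}\sum_rd(\omega/r)$. By (12),
$$\mathbb E\delta_t\le C\ell\,\Delta_N(m,\lambda)\,\mathbb E\omega^{-2}.$$

If $S=\infty$, then $\omega=1$. Otherwise, given $P$, the variables $\int\eta^{I_j}d\mu$ are independent, lie in $[0,1]$, and have total mean at most $mS/L\le\lambda$. By Jensen's inequality, $\mathbb E\hat\lambda^2\le\lambda^2+\lambda\le2\lambda^2$. Hence $\mathbb E\omega^{-2}\le3$, which proves (10). ∎

### Proof of Theorem 3.4

In this proof and the next, the *regret* of $f$ is $L(\mathcal R(f)-\mathcal R(f^*))=\int\langle f^*-f,\eta\rangle\,d\mu$.

**Upper bounds.** Let $\mathcal G$ be Glivenko–Cantelli, let $\varepsilon\le1/2$, and put $\gamma=\varepsilon/(6K)$. When Lemma A.3 is applied to label $l$, let $\hat\eta^l$ be any element of its confidence set, or zero if the set is empty. The top-$K$ rule based on $\hat\eta$ loses at most $2K\gamma$ at points where $\|\hat\eta-\eta\|_\infty\le\gamma$, and at most $K$ elsewhere.

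*The bound $CL\log^2L$.* Apply Lemma A.3 to every label with $\zeta=\varepsilon/(2L)$. A sample of size $O(L\log^2L)$ makes $r\le\gamma/L$. Then $\mu(\|\hat\eta-\eta\|_\infty>\gamma)\le\gamma$, and the regret is at most $3K\gamma$.

*No sparse stars and $S<\infty$.* Apply Lemma A.6 with $\zeta=\varepsilon/2$. On a fresh sample, use the previous construction for the at most $L_1$ labels of $\hat I$. Set $\hat\eta^l=0$ for the other labels. Then $\mu(\|\hat\eta-\eta\|_\infty>\gamma)\le2\gamma$, and the regret is at most $4K\gamma$. The sample size does not depend on $L$.

*No stars.* Take $q$ from Lemma A.5, and apply Lemma A.3 to every label with $\zeta=\varepsilon/(2L)$. A sample of size $O(\log L)$ makes $r\le\gamma/q$. For each $I$ with $K\le|I|\le q$, let $f_I$ select the $K$ largest $\hat\eta^l$ with $l\in I$. For the set of Lemma A.5, the regret of $f_I$ is at most $2K\gamma+3K\gamma$.

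There are at most $L^q$ candidates. On a fresh sample of size $O(\log L)$, choose the one with the largest average of $\langle f_I(X_i),Y_i\rangle$. By Hoeffding's inequality, this loses at most a further $K\gamma$, with probability at least $1-\varepsilon/2$.

**The linear lower bound.** We give an argument that applies to both constraints. Suppose $\mathcal G$ has $\gamma$-stars of every size, and that they are sparse if $S<\infty$. Let $B$ be an integer such that every feasible classifier has $\sum_lf^l\le B$ almost surely. For the present theorem, $B=K$. Put $n=\lfloor L/(8B)\rfloor$ and $w=1/(nL)$.

In a very large star, colour each pair $i<j$ by $(\lfloor g_i(x_j)/w\rfloor,\lfloor g_j(x_i)/w\rfloor)$. Ramsey's theorem gives a substar of size $L$ in which
$$|g_j(x_i)-g_{j'}(x_i)|\le w\qquad\text{whenever }j,j'<i\text{ or }j,j'>i .\tag{13}$$
Cut the first $8Bn$ indices into $n$ consecutive groups of size $8B$. Let $\mu$ be uniform on the first points of the groups. Assign $g_1,\dots,g_L$ to the labels after an independent uniform permutation within each group. Make the labels independent given $X$. Assumption 2.1 holds.

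Fix a group. Let $x_i$ be its support point, and let $l^*$ be the label that receives $g_i$. Put $\hat J=\{l:\hat f^l(x_i)>1/2\}$ if $\sum_l\hat f^l(x_i)\le B$, and $\hat J=\emptyset$ otherwise. Then $|\hat J|\le2B$.

Suppose the data were generated with this group left unpermuted. Then $\hat J$ would be independent of $l^*$, and would contain it with probability at most $1/4$. By (13), this change moves the law of one observation by at most $1/n+Lw=2/n$ in total variation. So for $N\le n/16$, the true probability of $l^*\in\hat J$ is at most $3/8$.

The expected fraction of groups with $l^*\notin\hat J$ is thus at least $5/8$. With probability at least $1/4$, this fraction is at least $1/2$. On that event, Lemma A.7 shows that $\hat f$ is infeasible or has regret at least $\gamma/4$. For $\varepsilon<\gamma/4$, the sample complexity therefore exceeds $n/16$.

In the two remaining arguments we may assume $\hat f\in\mathcal F_K$, by setting infeasible values to zero.

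**The logarithmic lower bound.** Suppose $0<a=g(x)<b=g'(x)$, and let $\mu$ be the point mass at $x$. Give $g'$ to a uniformly chosen label $l^*$ and $g$ to all the others, with independent labels. The likelihood ratio with respect to the model in which all labels have $g$ is at most $(b/a)^N$. Hence
$$\mathbb P\big(\hat f^{l^*}(x)>1/2\big)\le(b/a)^N\,2K/L .$$
For $\varepsilon<(b-a)/2$, Lemma A.7 requires this probability to be at least $1/2$. So $N\ge\log(L/(4K))/\log(b/a)$.

**Classes that are not Glivenko–Cantelli.** Suppose $\mathcal G$ $\gamma$-shatters arbitrarily large sets. Given $N$, let $\mu$ be uniform on a shattered set $x_1,\dots,x_n$. Give the first $2K$ labels the functions $g_{\sigma^l}$, for independent uniform $\sigma^l\in\{0,1\}^n$, and set the other labels to zero. Assumption 2.1 holds because $S\ge2K$.

The columns $(\sigma_i^l)_{l\le2K}$ are independent of each other and of the design, and the observed labels carry at most $2KN$ bits. So the mutual informations between the columns and the data sum to at most $2KN\log2$. By Pinsker's inequality, on average over $i$, the joint law of column $i$ and the data is within $\sqrt{KN/n}$ of the product law in total variation.

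At $x_i$, take the first $l\le2K$ with $\hat f^l(x_i)\le1/2$. On average over $i$, with probability at least $4^{-K}-\sqrt{KN/n}$ this is the only label with $\sigma_i^l=1$. It then exceeds all other labels by $\gamma$. By Lemma A.7, the expected regret is at least $4^{-K-1}\gamma$ for large $n$.

An estimator as in Definition 2.2 has expected regret at most $(K+1)\varepsilon$. So no $N$ suffices when $\varepsilon$ is small. ∎

### Proof of Theorem 4.2

**Notches make control impossible.** Suppose $\mathcal G$ has $\gamma$-notches of every size. Put $L_0=\lceil2\beta/\gamma\rceil$ and $\varepsilon_0=\gamma^2/8$. Suppose an estimator meets Definition 2.2 with $N$ observations and $\varepsilon\le\varepsilon_0$.

Take a notch of size $n>\max(16N,1/\gamma)$. Its points are distinct. Let $\mu$ be uniform on them. Under $P_i$, for $0\le i\le n$, the first $L_0$ labels are copies of one Bernoulli variable with mean $g_i(X)$, and the other labels vanish. The laws of the sample under $P_i$ and $P_0$ are within $2N/n\le1/8$ in total variation.

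For $i\in[n]$, put
$$t_i=\sum_{l\le L_0}\hat f^l(x_i),\qquad\tau_i=\frac\beta{1-g_i(x_i)}\in[\beta,\beta/\gamma].$$
Feasibility under $P_i$ requires $t_i\le\tau_i$. Hence, under $P_0$, the event $t_i>\tau_i$ has probability at most $\varepsilon+1/8\le1/4$. With $P_0$-probability at least $1/2$, at least half of the points therefore have $t_i\le\tau_i$.

Under $P_0$, the larger mass $\tau_i+\beta\gamma\le L_0$ is feasible at $x_i$, because
$$(\tau_i+\beta\gamma)\big(1-g_0(x_i)\big)\le\beta-\tau_i\gamma+\beta\gamma\le\beta .$$
Since $g_0(x_i)\ge\gamma$, each point with $t_i\le\tau_i$ incurs a loss of at least $\gamma^2$. A feasible classifier has nonnegative loss at the other points. So, with probability at least $1/2$, $\hat f$ is infeasible or has regret at least $\gamma^2/2$. This contradiction proves part 1.

**A class without notches is Glivenko–Cantelli.** Suppose $\mathcal G$ $\gamma$-shatters sets $x_1,\dots,x_M$ with $M$ arbitrarily large, and fix $n\ge2$. Draw a uniform $\sigma\in\{0,1\}^M$ and, independently, a uniform sequence $A$ of $4n$ distinct indices. For an entry $i$ of $A$, define its cell as
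$$\big\{\sigma':\ \lfloor ng_{\sigma'}(x_j)\rfloor=\lfloor ng_\sigma(x_j)\rfloor\ \text{ for all }j\in A\setminus\{i\}\big\}.$$
Given the other entries of $A$, the cube is partitioned into at most $Q=(n+1)^{4n}$ such cells. With probability at least $7/8$, the cell containing $\sigma$ has at least $2^M/(8Q)$ elements. It is then constant in at most $\log_2(8Q)$ coordinates. For large $M$, the entry $i$ is one of these coordinates with probability at most $1/8$. Also $\sigma_i=1$ with probability $1/2$.

So, with probability at least $1/4$, we have $\sigma_i=1$ and the cell contains some $\sigma'$ with $\sigma'_i=0$. For some $(\sigma,A)$, at least $n$ entries have this property. Taking $g_0=g_\sigma$ and the corresponding functions $g_{\sigma'}$ gives a $\gamma$-notch of size $n$.

**Upper bounds.** Suppose $\mathcal G$ has no notches. We may assume $S<\infty$, since $\sum_l\eta^l\le L$ always holds. Fix $\gamma>0$, and choose $n$ such that there is no $\gamma$-notch of size $n$.

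Apply Lemma A.3 at accuracy $1/n$ to label $l$, obtaining a set $V_l$. Put
$$\underline\eta^l(x)=\inf_{g'\in V_l}g'(x),$$
with $\underline\eta^l=0$ if $V_l$ is empty. On the event of that lemma, $\underline\eta^l\le\eta^l$ everywhere.

For each $x$ in $E=\{\underline\eta^l<\eta^l-\gamma\}$, choose $g_x\in V_l$ with $g_x(x)<\eta^l(x)-\gamma$. The set $H_x=\{|g_x-\eta^l|>1/n\}$ has measure at most $r$. Any $n$ points as in Lemma A.4 would form a $\gamma$-notch with $g_0=\eta^l$. Hence $\mu(E)\le4nr$.

Take $\zeta=\varepsilon/(2L)$, and take $N=O(L\log^2L)$ large enough that $4nr\le\gamma/L$. Then, with probability at least $1-\varepsilon$,
$$\underline\eta\le\eta\ \text{ everywhere},\qquad\mu\big(\|\eta-\underline\eta\|_\infty>\gamma\big)\le2\gamma .\tag{14}$$
If $\mathcal G$ has no sparse stars, first apply Lemma A.6 with $\zeta=\varepsilon/2$. Run the construction on a fresh sample for the labels of $\hat I$ only, and set $\underline\eta^l=0$ for the others. This gives (14) with a sample size independent of $L$.

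On the event (14), the rule (1) belongs to $\mathcal F_\beta^{\rm fp}$, because $1-\eta^l\le1-\underline\eta^l$. To bound its regret, put $B=\lceil\beta+S\rceil$. Every feasible classifier satisfies, almost surely,
$$\sum_lf^l\le\beta+\sum_l\eta^l\le B .\tag{15}$$
At a point where $\|\eta-\underline\eta\|_\infty\le\gamma$, the vector $f^*/(1+\gamma B)$ is feasible in (1), since $\beta\ge1$. Therefore
$$\langle\hat f,\eta\rangle\ge\langle\hat f,\underline\eta\rangle\ge\frac{\langle f^*,\eta\rangle-\gamma B}{1+\gamma B}\ge\langle f^*,\eta\rangle-\gamma B(S+1).$$
At the other points the loss is at most $S$. The regret is thus at most $\gamma B(S+1)+2\gamma S$, which is below $\varepsilon$ for small $\gamma$. This proves finiteness and both upper bounds.

**The linear lower bound.** Suppose $\mathcal G$ has sparse stars and $2\le S<\infty$. By (15), the linear lower bound in the proof of Theorem 3.4 applies with $B=\lceil\beta+S\rceil$. It gives $N_\beta^{\rm fp}\ge cL$. ∎
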